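# Random Subsets Are Hard to Beat: A Computational Threshold for Naive Bayes Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

GLISTER selects $k$ of $n$ training examples so that the model fitted to them has the largest validation log-likelihood. For naive Bayes, this is a submodular maximization problem. We determine how well an efficient algorithm can solve it under three assumptions: the fraction $\rho=k/n$ is a fixed rational number, the nonzero target counts are at least polylogarithmic, and some subset reproduces the validation-optimal model exactly.

When training and validation frequencies agree, a random subset loses about $\Delta_0=(1-\rho)p/(2k)$ nats per validation example, where $p$ is the number of free conditional parameters. We prove that it is NP-hard to lose at most $(1-C/\log n)\Delta_0$, already with $O(n\log n)$ binary features. We also give a randomized polynomial-time algorithm that loses at most $(1-c/\log n)\Delta_0$. For arbitrary validation sets, the threshold becomes $p/(2k)$ to leading order.

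The lower bound extends to Gaussian naive Bayes and to the squared-loss selection step of GLISTER-Online. The reduction also shows that maximizing a zero-diagonal quadratic form over $\{\pm1\}^n$ is NP-hard to approximate within $\Omega(\log n)$, which matches the known algorithm.

## 1 Introduction

A data selection method is useful to the extent that it improves on a random subset of the same size. The GLISTER framework (Killamsetty et al. 2021) poses selection as a bi-level problem and supports it with submodularity results, beginning with the naive Bayes classifier. Submodularity leads to a comparison with the best subset. It does not say how much of the gap between a random subset and the best one can be closed.

We study three questions.

**Question 1:** If some subset loses nothing, can an efficient algorithm always do noticeably better than random sampling?

**Question 2:** What is the largest improvement that can be guaranteed?

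**Question 3:** What changes when the validation distribution differs from the training distribution?

### 1.1 Background and Related Work

**Submodular Data Selection:** Wei, Iyer, and Bilmes (2015) showed that the training likelihood of a naive Bayes model is submodular in the subset used to fit it, once the class counts are fixed. Killamsetty et al. (2021, Lemma 1) extended this to validation likelihood. Tight constant ratios for concave coverage objectives were obtained by Barman, Fawzi, and Fermé (2021), extending Feige (1998). A constant ratio is too coarse for our questions, as Section 2 explains.

**Limits of Data Selection:** Exact NP-hardness is known for several selection objectives (Killamsetty et al. 2021; Sivasubramanian et al. 2021; Zhang, Wang, and Li 2026). Inane et al. (2026) prove statistical lower bounds that hold with unlimited computation. Empirical comparisons find random sampling to be a strong baseline (Guo, Zhao, and Bai 2022; Liu and Han 2026).

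**Discrepancy:** The closest earlier lower bound is that of Charikar, Newman, and Nikolov (2011). For $O(n)$ sets on $n$ points, they show that it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt n)$. Their argument bounds the mean squared imbalance below by some constant fraction of its value under a random coloring. We need that fraction to tend to one, and we determine its rate.

**Quadratic Programming:** Semidefinite programming gives logarithmic approximations for maximizing a quadratic form over a symmetric polytope (Nemirovski, Roos, and Terlaky 1999) and a zero-diagonal form over $\{\pm1\}^n$ (Charikar and Wirth 2004). For the second problem, Arora et al. (2005) proved hardness within a power of $\log n$. Khot and Safra (2013) reached $(\log n)^{1/6-o(1)}$, and Minzer and Zheng (2024) reached $(\log n)^{1-o(1)}$. These are the strongest bounds we know of, and all use quasi-polynomial reductions.

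### 1.2 Our Contribution

We work with a fixed selection fraction, at least polylogarithmic counts, and the promise that a lossless subset exists. When training and validation frequencies agree, the best improvement over random sampling that can be guaranteed in polynomial time is a **$\Theta(1/\log n)$ fraction of the loss**, unless $\mathrm{NP}=\mathrm{RP}$ (Theorems 1 and 3). For arbitrary validation sets, we determine the leading constant of the optimal loss (Theorem 4).

The main technical step is a polynomial-size reduction from Label Cover with a gap of order $\log n$. It replaces the long code by hashing and expander walks. As a by-product, it gives NP-hardness of the optimal order for quadratic programming (Corollary 2).

## 2 Problem Formulation

**Notation:** The training set $\mathcal U$ has $n$ labeled examples with $d$ categorical features, and $\mathcal V$ is the validation set. A superscript $y$ restricts either set to class $y$. The budget is $k=\rho n$ for a fixed rational $\rho\in(0,1)$. Constants may depend on $\rho$, logarithms are natural unless marked, and $n$ is sufficiently large.

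Following GLISTER, class $y$ has quota $k_y=k|\mathcal V^y|/|\mathcal V|$, assumed to be an integer no larger than $|\mathcal U^y|$. A set $S\subseteq\mathcal U$ is *feasible* if it meets every quota exactly.

A *cell* $A=(y,j,a)$ consists of the examples of class $y$ whose $j$-th feature equals $a$. We also write $A$ for the set of training examples in the cell. Put $s_A=|S\cap A|$. The *target count* $t_A$ is $k$ times the fraction of validation examples in the cell.

The maximum-likelihood naive Bayes model fitted to a feasible $S$ has class probabilities $k_y/k$ and conditional probabilities $s_A/k_y$. Its average joint log-likelihood on $\mathcal V$ falls short of that of the best naive Bayes model by

$$
\Delta(S)=\frac1k\sum_{A:\,t_A>0}t_A\log\frac{t_A}{s_A}\ \ge 0. \tag{1}
$$

The selection problem is to minimize $\Delta(S)$. Define

$$
p=\sum_{y:\,k_y>0}\ \sum_{j=1}^d\Big(\big|\{a:t_{(y,j,a)}>0\}\big|-1\Big),
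\qquad
\Delta_0=\frac{(1-\rho)\,p}{2k}.
$$

**Special Cases:** We use three terms throughout.

- A feasible subset is *lossless* if $\Delta(S)=0$, that is, if $s_A=t_A$ for every cell.
- An instance is *matched* if $t_A=\rho|A|$ for every cell. This includes the case $\mathcal V=\mathcal U$.
- An instance is *well populated* if every positive $t_A$ is at least $\log^8(nd)$.

The following standard calculation identifies $\Delta_0$ as the loss of random sampling. The conditioning is needed because an empty cell makes (1) infinite.

**Lemma 1.** *On a matched, well-populated instance, let $S$ be a uniformly random feasible subset. There is an event $\mathcal R$ of probability at least $1-(nd)^{-3}$ such that*
$$\mathbb E[\Delta(S)\mid\mathcal R]=\big(1\pm O(\log^{-2}n)\big)\Delta_0.$$

The proof is in Appendix A.

GLISTER's submodular function, divided by $|\mathcal V|$, equals $F-\Delta(S)$ with $F=\frac1k\sum_At_A\log t_A$. When a lossless subset exists, a ratio of $1-1/e$ for this function certifies only $\Delta(S)\le F/e$. With balanced binary features and a fixed number of classes, this bound has order $d\log k$, while $\Delta_0$ has order $d/k$.

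## 3 Hardness of Data Selection

Our first theorem answers Question 1.

**Theorem 1.** *Fix $\rho$ and the number of classes. There is a constant $C$ such that the following cases are NP-hard to distinguish, on well-populated instances with $\mathcal V=\mathcal U$ and $d=O(n\log n)$ binary features.*

- *YES: some feasible subset is lossless.*
- *NO: every feasible subset has $\Delta(S)>(1-C/\log n)\Delta_0$.*

Thus, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm attains $(1-C/\log n)\Delta_0$ whenever a lossless subset exists. We derive Theorem 1 from a statement about sign vectors.

**Theorem 2.** *Fix $\rho$. There is a constant $C$ such that the following cases are NP-hard to distinguish, given $x^1,\dots,x^n\in\{\pm1\}^d$ with $\sum_ix^i=0$, $\rho n\in\mathbb Z$ and $d=O(n\log n)$.*

- *YES: some $S$ of size $\rho n$ has $\sum_{i\in S}x^i=0$.*
- *NO: every $S\subseteq[n]$ satisfies, with $\alpha=|S|/n$,*
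$$\Big\|\sum_{i\in S}x^i\Big\|_2^2\ \ge\ nd\Big(\alpha(1-\alpha)-\frac{C}{\log n}\Big).$$

For a uniformly random set of size $\alpha n$, the left side has expectation $nd\,\alpha(1-\alpha)\frac n{n-1}$. The NO case covers every $\alpha$, so a larger budget does not remove the obstacle. Even if 1% of the data has exactly the right mean, it is hard to find 50% whose mean is noticeably more accurate than that of a random half.

**Flat Vectors in a Subspace:** The core of the proof is that it is hard to tell whether a subspace contains a vector whose entries all have comparable size.

**Lemma 2.** *Fix $\rho$. There is a polynomial-time reduction from 3SAT that outputs a matrix $\Pi\in\mathbb Q^{m\times m}$ with $\Pi\mathbf 1=0$. Its entries have a common denominator, and this denominator and all numerators have magnitude $m^{O(1)}$. For a constant $C_1$:*

- *If the formula is satisfiable, some $z\in\{-\rho,1-\rho\}^m$ has $\Pi z=z$ and $\sum_iz_i=0$.*
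- *Otherwise, every $z$ in the range of $\Pi$ satisfies $\frac1m\|z\|_2^2\le\frac{C_1}{\log m}\|z\|_\infty^2$.*

The coordinates of $z$ are indexed by walks of logarithmic length on a constant-degree expander, together with some additional choices. There are only polynomially many such walks. The next lemma shows that they suffice to add up many small fluctuations into one large coordinate.

We call a regular undirected multigraph an *expander* if every nontrivial eigenvalue of its normalized adjacency matrix has absolute value at most $1/4$.

**Lemma 3.** *Let $Y_1,\dots,Y_J$ be nonnegative functions on the vertices of an expander. Suppose that $\sum_jY_j(\omega_j)\le1$ for every walk $\omega_1,\dots,\omega_J$. Then, with expectations over a uniform vertex,*
$$\sum_{j=1}^J\big(\mathbb E\,Y_j^2\big)^{1/2}\le12.$$

The lemmas are proved in Appendix B and the theorems in Appendix C.

Several ingredients have precedents. Penalizing departures from a subspace and duplicating variables appear in Arora et al. (2005), and Guruswami et al. (2016) encode Label Cover by a subspace. Comparing many neighbors of one vertex at once goes back to Feige (1998). Rabani and Shpilka (2010) combine hashing with expander walks to hit halfspaces. The hitting property behind Lemma 3 is classical (Alon et al. 1995).

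## 4 A Matching Algorithm

We first discard all training examples that lie in a cell with $t_A=0$. No lossless subset uses them, and a matched instance has none. The symbol $n$ keeps its original value. For the remaining examples, with $y^i$ the label of example $i$, define

$$
h_i=\sum_{A\ni i}\Big(\frac1{t_A}-\frac1{k_{y^i}}\Big)\ge0,
\qquad
\mathcal P=\Big\{w\in[0,1]^{\mathcal U}:\ \sum_{i\in A}w_i=t_A\ \text{ for all }A\Big\}.
$$

Any $w\in\mathcal P$ is a vector of inclusion probabilities with the correct expected counts. The cost of rounding it decreases as $\sum_ih_iw_i^2$ grows.

**Lemma 4.** *On a well-populated instance, given a rational $w\in\mathcal P$, a randomized polynomial-time algorithm finds, with probability at least $0.999$, a feasible $S$ with*
$$2k\,\Delta(S)\le p-\sum_ih_iw_i^2+O\big(p/\log^2n\big).$$

**Algorithm 1: Selection on a matched instance**

1. Let $W=\{z:\sum_{i\in A}z_i=0\text{ for every cell }A\}$.
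2. Approximately maximize $\sum_ih_iz_i^2$ over $z\in W\cap[-1,1]^n$ by the method of Nemirovski, Roos, and Terlaky (1999).
3. Set $w=\rho\mathbf 1+\min(\rho,1-\rho)\,z$.
4. Round $w$ by Lemma 4 and return the resulting subset.

**Theorem 3.** *There is a constant $c>0$ with the following property. On every matched, well-populated instance that has a lossless subset, Algorithm 1 runs in polynomial time and, with probability at least $0.99$, returns a feasible $S$ with*
$$\Delta(S)\le(1-c/\log n)\Delta_0.$$

Together with Theorem 1, this answers Question 2. The error term in Lemma 1 has lower order than $1/\log n$, so it does not affect the comparison with random sampling.

The proofs are in Appendix D. Moving inclusion probabilities while preserving counts is the idea of balanced sampling (Deville and Tillé 2004). Using quadratic programming to improve on a random assignment follows Charikar and Wirth (2004) and Austrin and Håstad (2013).

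## 5 Extensions

**Arbitrary Validation Sets:** GLISTER uses the validation set to correct for problems such as class imbalance. In that generality, the factor $1-\rho$ disappears from the threshold.

**Theorem 4.** *Fix $\rho$ and consider well-populated instances, not necessarily matched.*

1. *If a lossless subset exists, a randomized polynomial-time algorithm attains $\Delta(S)\le(1+O(\log^{-2}n))\,p/(2k)$ with probability at least $0.99$.*
2. *For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish instances with a lossless subset from those in which every feasible subset has $\Delta(S)>(1-\delta)\,p/(2k)$. This holds with two classes, even if $\mathcal V$ differs from $\mathcal U$ only in its class proportions.*

**Other Models:** The lower bound also applies to two further objectives considered in GLISTER.

**Corollary 1.** *Over subsets of size exactly $k=\rho n$, consider either of the following costs:*

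1. *the validation log-likelihood lost by Gaussian naive Bayes, with one class and $\mathcal V=\mathcal U$;*
2. *the validation loss after the one-step update of GLISTER-Online, for a linear model with squared loss and any learning rate $\eta>0$.*

*For a constant $C$, it is NP-hard to distinguish minimum cost zero from minimum cost at least $1-C/\log n$ times the positive mean cost of a random subset. In case 1, the mean is conditioned on the event in Lemma 1.*

**Quadratic Programming:** Taking $\rho=1/2$ gives the by-product mentioned in the introduction.

**Corollary 2.** *For some constant $c>0$, it is NP-hard to approximate $\max_{\sigma\in\{\pm1\}^n}\sum_{i\ne j}Q_{ij}\sigma_i\sigma_j$ within a factor $c\log n$.*

These three results are proved in Appendix E.

## 6 Conclusion

For matched, well-populated naive Bayes instances with a lossless subset, the guaranteed advantage of efficient selection over random sampling is a $\Theta(1/\log n)$ fraction of the loss, unless $\mathrm{NP}=\mathrm{RP}$. A stronger guarantee for GLISTER or any successor therefore needs further assumptions on the data.

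Our lower bounds are worst-case statements, and the hard instances have more features than examples. The naive Bayes results concern joint likelihood, which is the objective GLISTER analyzes, and make no claim about classification accuracy. We leave open the threshold when $d$ is proportional to $n$, and the best guarantee when no lossless subset exists.

## References

Alon, N.; Feige, U.; Wigderson, A.; and Zuckerman, D. 1995. Derandomized graph products. *Computational Complexity* 5.

Arora, S.; Berger, E.; Hazan, E.; Kindler, G.; and Safra, M. 2005. On non-approximability for quadratic programs. In *FOCS*.

Austrin, P.; and Håstad, J. 2013. On the usefulness of predicates. *ACM Transactions on Computation Theory* 5.

Barman, S.; Fawzi, O.; and Fermé, P. 2021. Tight approximation guarantees for concave coverage problems. In *STACS*.

Charikar, M.; Newman, A.; and Nikolov, A. 2011. Tight hardness results for minimizing discrepancy. In *SODA*.

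Charikar, M.; and Wirth, A. 2004. Maximizing quadratic programs: Extending Grothendieck's inequality. In *FOCS*.

Chekuri, C.; Vondrák, J.; and Zenklusen, R. 2010. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*.

Deville, J.-C.; and Tillé, Y. 2004. Efficient balanced sampling: The cube method. *Biometrika* 91.

Dinur, I. 2007. The PCP theorem by gap amplification. *Journal of the ACM* 54.

Dinur, I.; and Steurer, D. 2014. Analytical approach to parallel repetition. In *STOC*.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

Guo, C.; Zhao, B.; and Bai, Y. 2022. DeepCore: A comprehensive library for coreset selection in deep learning. In *DEXA*.

Guruswami, V.; Raghavendra, P.; Saket, R.; and Wu, Y. 2016. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms* 12.

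Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Inane, A. M.; Haghifam, M.; Dziugaite, G. K.; and Mitliagkas, I. 2026. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442.

Khot, S.; and Safra, M. 2013. A two-prover one-round game with strong soundness. *Theory of Computing* 9.

Killamsetty, K.; Sivasubramanian, D.; Ramakrishnan, G.; and Iyer, R. 2021. GLISTER: Generalization based data subset selection for efficient and robust learning. In *AAAI*. arXiv:2012.10630.

Liu, Y.; and Han, Z. 2026. Are coreset selection methods worth their cost? arXiv:2609.22894.

Minzer, D.; and Zheng, K. Z. 2024. Near optimal alphabet-soundness tradeoff PCPs. In *STOC*.

Moshkovitz, D.; and Raz, R. 2010. Two-query PCP with subconstant error. *Journal of the ACM* 57.

Nemirovski, A.; Roos, C.; and Terlaky, T. 1999. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* 86.

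Rabani, Y.; and Shpilka, A. 2010. Explicit construction of a small ε-net for linear threshold functions. *SIAM Journal on Computing* 39.

Sivasubramanian, D.; Iyer, R.; Ramakrishnan, G.; and De, A. 2021. Training data subset selection for regression with controlled generalization error. arXiv:2106.12491.

Srinivasan, A. 2001. Distributions on level-sets with applications to approximation algorithms. In *FOCS*.

Wei, K.; Iyer, R.; and Bilmes, J. 2015. Submodularity in data subset selection and active learning. In *ICML*.

Zhang, L.; Wang, J.; and Li, B. 2026. Pick the mixture, not the samples: Combinatorial data selection for LLMs. arXiv:2610.14028.

## Appendix A: Proof of the Random Baseline (Lemma 1)

### A.1 A Quadratic Approximation

This subsection applies to any well-populated instance, after examples in cells with $t_A=0$ have been discarded. All sums run over cells with $t_A>0$. Put $\varepsilon=\log^{-2}(nd)$, so that $t_A\ge\varepsilon^{-4}$.

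Since $\sum_At_A=kd$, there are at most $nd$ such cells. At most $2p$ of them have $t_A<k_y$. The others have $s_A=t_A$ for every feasible $S$.

Call a feasible $S$ *regular* if $|s_A-t_A|\le\varepsilon t_A$ for all $A$, and define
$$\chi(S)=\sum_A\frac{(s_A-t_A)^2}{t_A}.$$
Because $\sum_A(s_A-t_A)=0$,
$$k\Delta(S)=\sum_A\Big(t_A\log\frac{t_A}{s_A}+s_A-t_A\Big)=\sum_A\int_{t_A}^{s_A}\frac{x-t_A}{x}\,dx.$$
Hence every regular $S$ satisfies
$$\frac{\chi(S)}{1+\varepsilon}\le2k\Delta(S)\le\frac{\chi(S)}{1-\varepsilon}. \tag{2}$$

### A.2 Proof of Lemma 1

Let $n_y=|\mathcal U^y|$. The count $s_A$ is hypergeometric, with mean $t_A$ and variance
$$t_A\Big(1-\frac{t_A}{k_y}\Big)(1-\rho)\frac{n_y}{n_y-1}.$$
We have $\sum_A(1-t_A/k_y)=p$ and $n_y\ge\varepsilon^{-4}$. Therefore $\mathbb E\chi(S)=(1+O(\varepsilon))(1-\rho)p$.

Let $\mathcal R$ be the event that $S$ is regular. Chernoff bounds hold for sampling without replacement (Hoeffding 1963), so
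$$\Pr[\mathcal R^c]\le2nd\,e^{-\varepsilon^{-2}/3}\le(nd)^{-3}.$$
Since $\chi(S)\le2pn^2$ always, conditioning on $\mathcal R$ changes its expectation by $O(p/n)$. The lemma follows from (2). ∎

## Appendix B: Proof of the Subspace Gap (Lemmas 2 and 3)

### B.1 Proof of Lemma 3

For each integer $r\ge1$, let $y_{j,r}$ be the largest number with $\Pr[Y_j\ge y_{j,r}]\ge2^{-r}$. Then $\Pr[Y_j>y_{j,r}]<2^{-r}$, and $y_{j,r}=\max Y_j$ for large $r$. Pointwise,
$$Y_j\le y_{j,1}+\sum_{r\ge2}y_{j,r}\,\mathbf 1[Y_j>y_{j,r-1}].$$
The triangle inequality gives
$$\big(\mathbb EY_j^2\big)^{1/2}\le\sum_{r\ge1}2^{-(r-1)/2}\,y_{j,r}. \tag{3}$$

Fix $r$ and a residue class modulo $r$. We claim that some walk satisfies $Y_j(\omega_j)\ge y_{j,r}$ at every time $j\in[J]$ in that class.

For such a time $j$, let $R_j$ be the set of possible values of $\omega_j$ among walks that meet all the requirements up to and including time $j$. We show by induction that $R_j$ has density at least $2^{-r-1}$. At the first time in the class, its density is at least $2^{-r}$.

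By the expander mixing lemma, if no walk of $r$ steps joins two sets, the product of their densities is at most $16^{-r}$. The vertices that cannot be reached from $R_j$ in exactly $r$ steps therefore have density at most
$$16^{-r}\,2^{r+1}\le2^{-r-1}.$$
Removing them from $\{Y_{j+r}\ge y_{j+r,r}\}$ leaves density at least $2^{-r-1}$. This completes the induction. Extending the walk arbitrarily to time $J$ proves the claim.

Since the $Y_j$ are nonnegative, the hypothesis now shows that $\sum_jy_{j,r}\le1$ over each residue class. Hence $\sum_{j=1}^Jy_{j,r}\le r$. Summing (3) over $j$,
$$\sum_j\big(\mathbb EY_j^2\big)^{1/2}\le\sum_{r\ge1}r\,2^{-(r-1)/2}=(1-2^{-1/2})^{-2}<12. \qquad∎$$

### B.2 Two Cited Results

A Label Cover instance is a bipartite graph with edge set $E$, left and right alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e$ if $\pi_e$ maps the label of its left endpoint to the label of its right endpoint. The value of the instance is the largest fraction of edges that a labeling satisfies. We remove isolated vertices.

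**Label Cover** (Dinur and Steurer 2014, building on Moshkovitz and Raz 2010). *For every constant $b>0$, given an instance of size at most $N$ with alphabets of size at most $N$, it is NP-hard to distinguish value $1$ from value at most $(\log_2N)^{-b}$.* Here $N$ is polynomial in the size of the 3SAT formula. We take $b=3$.

**Expanders.** *There is a constant $D$ such that a $D$-regular expander on any given number of vertices can be built in time polynomial in that number.* This follows from the constant-degree edge expanders of every size in Dinur (2007), by adding loops and taking a constant power.

### B.3 The Construction for Lemma 2

Let $q$ be the denominator of $\rho$. Define $\psi:\mathbb Z_q\to\{-\rho,1-\rho\}$ to equal $1-\rho$ on exactly $\rho q$ residues. At a uniform argument, $\psi$ has mean $0$ and variance $\rho(1-\rho)$.

Put $\ell=\lceil\log_2N\rceil$, and let $J$ be the largest power of two not exceeding $\log_2N$.

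Identify $\Sigma$ with a subset of $\{0,1\}^\ell$. For uniform $\xi\in\mathbb Z_q^\ell$ and $\zeta\in\mathbb Z_q$, the residues $\langle\xi,a\rangle+\zeta$ with $a\in\Sigma$ are uniform and pairwise independent. This holds because the difference of two distinct labels has a coordinate equal to $\pm1$.

Identify $\Sigma'$ with a subset of $\mathbb F_{2^\ell}$. Let $\Phi$ consist of the $2^\ell$ maps $\phi:\Sigma'\to[J]$ that multiply by a field element and keep the first $\log_2J$ bits. Two distinct labels collide under a uniform $\phi$ with probability $1/J$.

Write $v(e)$ for the left endpoint of $e$, and $E(u)$ for the edges at a right vertex $u$. Place a $D$-regular expander on $\Omega_u=E(u)\times\mathbb Z_q^\ell$. A *coordinate* $\tau$ consists of:

- a right vertex $u$ and a map $\phi\in\Phi$;
- a walk $\omega_1,\dots,\omega_J$ on $\Omega_u$, counted with edge multiplicities, where we write $\omega_j=(e_j,\xi_j)$;
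- shifts $\zeta_1,\dots,\zeta_J\in\mathbb Z_q$.

The number of coordinates is $m=2^\ell|E|\,q^{\ell+J}D^{J-1}$, so $N\le m\le N^{O(1)}$. For a uniform coordinate, $u$ is drawn in proportion to its degree. Given $u$ and $\phi$, each $\omega_j$ is uniform on $\Omega_u$.

For $e\in E$ and $a\in\Sigma$, define $\lambda_{e,a}\in\mathbb R^m$ as follows. At the coordinate $\tau$, set $j=\phi(\pi_e(a))$ and
$$\lambda_{e,a}(\tau)=\mathbf 1[e_j=e]\ \psi\big(\langle\xi_j,a\rangle+\zeta_j\big).$$
Averaging over $\zeta_j$ shows that $\lambda_{e,a}\perp\mathbf 1$. Since $\Pr[e_j=e]=1/|E|$,
$$\|\lambda_{e,a}\|_2^2=\kappa:=m\rho(1-\rho)/|E|.$$

These vectors are pairwise orthogonal. To see this, take $(e,a)\ne(e',a')$, fix $u$ and $\phi$, and let $j,j'$ be the corresponding indices.

- If $j\ne j'$, the product averages to zero over $\zeta_j$.
- If $j=j'$ and $e\ne e'$, the product is identically zero.
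- If $j=j'$ and $e=e'$, the product averages to zero by pairwise independence.

Let $Z$ be the space of vectors of the form
$$z=\sum_{e,a}c_{v(e),a}\,\lambda_{e,a}, \tag{4}$$
in which the coefficient depends on $e$ only through its left endpoint. Choose one edge $\hat e(v)$ at each left vertex $v$, and set
$$\Pi=\frac1\kappa\sum_{e,a}\lambda_{e,a}\,\lambda_{\hat e(v(e)),a}^{\top}.$$
By orthogonality, $\Pi$ has range $Z$, fixes $Z$ pointwise, and annihilates $\mathbf 1$.

Each $q\lambda_{e,a}$ is an integer vector. Hence $q^2\kappa$ is a positive integer at most $q^2m$, and $q^2\kappa\,\Pi$ is an integer matrix with entries of magnitude at most $q^2N^2$. This gives the size bounds in Lemma 2.

### B.4 Completeness

Suppose that labels $a_v$ and $b_u$ satisfy every edge. Take $z=\sum_e\lambda_{e,a_{v(e)}}\in Z$.

At a coordinate $\tau$, only edges in $E(u)$ can contribute, and they all use the same index $j=\phi(b_u)$. Exactly one of them equals $e_j$. Thus $z(\tau)\in\{-\rho,1-\rho\}$. Also $\Pi z=z$ and $z\perp\mathbf 1$.

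### B.5 Soundness

Suppose that the value is at most $(\log_2N)^{-3}\le J^{-3}$. Let $z$ be as in (4), with $\|z\|_\infty\le1$. Define
$$\gamma_{v,a}=\rho(1-\rho)\,c_{v,a}^2,\qquad
\beta_u(b)=\mathbb E_{e\in E(u)}\sum_{a:\,\pi_e(a)=b}\gamma_{v(e),a}.$$
Put $\beta_u=\sum_b\beta_u(b)$ and $\beta_u^*=\max_b\beta_u(b)$. With $u$ drawn in proportion to its degree, orthogonality gives
$$\tfrac1m\|z\|_2^2=\mathbb E_u\,\beta_u. \tag{5}$$

**Step 1: apply the walk inequality.** Fix $u$ and $\phi$. Then $z(\tau)=\sum_jX_j(\omega_j,\zeta_j)$, where
$$X_j\big((e,\xi),\zeta\big)=\sum_{a:\,\phi(\pi_e(a))=j}c_{v(e),a}\,\psi\big(\langle\xi,a\rangle+\zeta\big).$$
Let
$$Y_j(\omega)=\tfrac12\Big(\max_\zeta X_j(\omega,\zeta)-\min_\zeta X_j(\omega,\zeta)\Big).$$
For any walk, the shifts can be chosen to maximize all the $X_j$ at once, or to minimize all of them at once. Both choices give a value of $z$ in $[-1,1]$. Therefore $\sum_jY_j(\omega_j)\le1$ along every walk.

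The variable $X_j(\omega,\zeta)$ has mean zero over $\zeta$ and lies in an interval of length $2Y_j(\omega)$. Its second moment over $\zeta$ is thus at most $Y_j(\omega)^2$. Averaging over $\xi$ and using pairwise independence,
$$\mathbb E_\xi\,Y_j(e,\xi)^2\ \ge\sum_{a:\,\phi(\pi_e(a))=j}\gamma_{v(e),a}. \tag{6}$$
Average (6) over $e\in E(u)$ and apply Lemma 3. With $\nu_j=\sum_{b:\,\phi(b)=j}\beta_u(b)$, we obtain
$$\sum_j\sqrt{\nu_j}\le12\qquad\text{for every }u\text{ and }\phi. \tag{7}$$

**Step 2: decode a labeling.** Every vertex of $\Omega_u$ is the $j$-th vertex of some walk, so $Y_j\le1$. Summing (6) over $j$ gives $\sum_a\gamma_{v,a}\le J$ for every left vertex $v$.

Label each $v$ at random, giving label $a$ probability at least $\gamma_{v,a}/J$. Give each $u$ a label attaining $\beta_u^*$. The expected fraction of satisfied edges is at least $\mathbb E_u\beta_u^*/J$, so
$$\mathbb E_u\,\beta_u^*\le J^{-2}. \tag{8}$$

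**Step 3: choose the hash function.** The collision probability is $1/J$. So for each $u$, some $\phi$ satisfies
$$\sum_j\nu_j^2\le\frac{\beta_u^2}{J}+\sum_b\beta_u(b)^2\le\frac{\beta_u^2}J+\beta_u\beta_u^*.$$
By Hölder's inequality and (7),
$$\beta_u^3=\Big(\sum_j\nu_j\Big)^3\le\Big(\sum_j\sqrt{\nu_j}\Big)^2\sum_j\nu_j^2\le144\Big(\frac{\beta_u^2}J+\beta_u\beta_u^*\Big).$$
It follows that $\beta_u\le144/J+12\sqrt{\beta_u^*}$. Now (5), (8) and Jensen's inequality give
$$\tfrac1m\|z\|_2^2\le156/J.$$
Since $J=\Theta(\log m)$, Lemma 2 follows by homogeneity. ∎

## Appendix C: Proof of NP-Hardness (Theorems 1 and 2)

### C.1 Proof of Theorem 2

Take $\Pi$ from Lemma 2. Choose a positive integer $M=m^{O(1)}$ such that
$$\Gamma=M\Big(I-\Pi-\tfrac1m\mathbf 1\mathbf 1^\top\Big)$$
is an integer matrix. Then $\Gamma\mathbf 1=0$, and $\Gamma z=M(z-\Pi z)$ whenever $z\perp\mathbf 1$.

Let $H$, $K$ and $m'$ be the smallest powers of two with
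$$H\ge\max\big(1,\max_{i,j}|\Gamma_{ij}|\big),\qquad K\ge m^4H,\qquad m'\ge m.$$
Put $B=KH$ and $T=\lceil\log_2m\rceil$. The examples form $m$ blocks of size $B$, so $n=mB=m^{O(1)}$. Since $q$ divides $m$, the number $\rho n$ is an integer. We specify each feature as a vector in $\{\pm1\}^n$.

**Features of the first kind.** Keeping $m$ rows of a Hadamard matrix of order $m'$ gives $m'$ columns $f\in\{\pm1\}^m$ with $\sum_fff^\top=m'I$. The nonconstant columns $g$ of the Sylvester–Hadamard matrix of order $B$ each sum to zero and satisfy $\sum_ggg^\top=BI-\mathbf 1\mathbf 1^\top$. Include $T$ copies of every $f\otimes g$. This gives $d_1=Tm'(B-1)$ features, each summing to zero on every block.

**Features of the second kind.** For each row $a$ of $\Gamma$, fix a sign vector whose sum on block $i$ is $Ka_i$. Such a vector exists because $K$ and $B$ are even and $|Ka_i|\le B$. Include its $B$ versions obtained by cyclically shifting every block by the same amount. This gives $d_2=n$ features, each with total sum $K\langle a,\mathbf 1\rangle=0$.

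Thus $\sum_ix^i=0$. Also $d=d_1+d_2\le(2T+1)n$ and $d_1\ge(1-2/T)d$.

**Completeness.** Take $z$ from the first case of Lemma 2, and let $S$ be the union of the blocks with $z_i=1-\rho$. Since $z\perp\mathbf 1$, we have $|S|=\rho n$. Features of the first kind sum to zero on $S$. A feature of the second kind sums to $K\langle a,\rho\mathbf 1+z\rangle=0$.

**Soundness.** Let $S$ be any set and put $\alpha=|S|/n$. Let $\alpha+z_i$ be the fraction of block $i$ that lies in $S$. Then $z\perp\mathbf 1$ and $\|z\|_\infty\le1$.

Suppose first that $\|z-\Pi z\|_2>1$. For a row $a$, the sums over $S$ of its $B$ shifted features have average $K\langle a,z\rangle$. By Jensen's inequality, the features of the second kind contribute to $\|\sum_{i\in S}x^i\|_2^2$ at least
$$BK^2\|\Gamma z\|_2^2\ge BK^2\ge m^4B^2=m^2n^2\ge nd.$$
This proves the required bound in the first case.

Otherwise $\|\Pi z\|_\infty\le2$, and Lemma 2 gives
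$$\frac{\|z\|_2^2}m\le\frac{2\|\Pi z\|_2^2+2}{m}\le\frac{8C_1}{\log m}+\frac2m.$$
The features of the first kind contribute exactly
$$Tm'B^2\sum_i(\alpha+z_i)(1-\alpha-z_i)=Tm'B\,n\Big(\alpha(1-\alpha)-\frac{\|z\|_2^2}m\Big).$$
The last factor lies in $[0,1/4]$, and $Tm'B\ge d_1\ge(1-2/T)d$. Both $T$ and $\log m$ are $\Theta(\log n)$, so the required bound follows. ∎

### C.2 Proof of Theorem 1

Use the vectors of Theorem 2 as a single class, with $\mathcal V=\mathcal U$. Every cell has $t_A=k/2$. The instance is therefore matched and well populated, and $p=d$.

For $|S|=k$, put $\mu=\frac1k\sum_{i\in S}x^i$. The two counts of feature $j$ are $k(1\pm\mu_j)/2$, so
$$\Delta(S)=-\frac12\sum_j\log(1-\mu_j^2)\ge\frac12\|\mu\|_2^2. \tag{9}$$
In the YES case, some $S$ has $\mu=0$ and is lossless. In the NO case, every $S$ satisfies
$$\frac12\|\mu\|_2^2\ge\frac{nd}{2k^2}\Big(\rho(1-\rho)-\frac C{\log n}\Big)=\Delta_0\Big(1-\frac{C}{\rho(1-\rho)\log n}\Big). \tag{10}$$
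Enlarging the constant gives the strict inequality in the theorem.

For several classes, use one copy of the instance per class. Both $k\Delta(S)$ and $p$ add over classes, so the same bound holds after adjusting the constant. ∎

## Appendix D: Analysis of the Algorithm (Lemma 4 and Theorem 3)

We use the notation of Appendix A.1, and write $w(A)=\sum_{i\in A}w_i$. If $p=0$, every feasible subset of the retained examples is lossless, so we assume $p\ge1$.

For a cell $A$ of class $y$, put $g_A=\mathbf 1_A-(t_A/k_y)\mathbf 1_{\mathcal U^y}$. Direct expansion gives, for every example $i$ and every $w\in\mathcal P$,
$$\sum_A\frac{g_A(i)^2}{t_A}=h_i,\qquad\sum_ih_iw_i=\sum_A\Big(1-\frac{t_A}{k_y}\Big)=p. \tag{11}$$
Also $h_i\le2p\varepsilon^4$, since only cells with $t_A<k_y$ contribute to $h_i$.

### D.1 Proof of Lemma 4

**The procedure.** We use pairwise dependent rounding (Srinivasan 2001; Chekuri, Vondrák, and Zenklusen 2010) with small uniform steps.

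First round each $w_i$ up or down to a multiple of $1/n$, preserving the integer class sums. Call the result $w^0$. Then $|w^0(A)-t_A|\le1$, and (11) gives
$$\sum_ih_iw_i^0(1-w_i^0)\le p-\sum_ih_iw_i^2+2p\varepsilon^4. \tag{12}$$

Next process each class separately. While the class has a fractional coordinate, it has at least two. Choose a uniform ordered pair of distinct fractional coordinates, add $1/n$ to the first, and subtract $1/n$ from the second.

This process is a bounded martingale that preserves class sums. Each step raises the expected squared norm by $2/n^2$, so the expected total number of steps is at most $n^3$. The process ends at the indicator of a feasible set $S$.

**Second moment.** In each class, let $w^1$ record the state at the first time that at most $\lceil1/\varepsilon\rceil$ coordinates are fractional.

Consider an earlier step with increment $\eta$ and fractional set $I$. For any vector $g$, conditionally on the past,
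$$\mathbb E\langle g,\eta\rangle^2\le\frac{2}{n^2(|I|-1)}\sum_{i\in I}g_i^2=\frac{|I|}{|I|-1}\,\mathbb E\sum_ig_i^2\eta_i^2.$$
The factor $|I|/(|I|-1)$ is at most $1+\varepsilon$. By orthogonality of martingale increments,
$$\mathbb E\langle g_A,w^1-w^0\rangle^2\le(1+\varepsilon)\sum_ig_A(i)^2\operatorname{Var}(w_i^1)\le(1+\varepsilon)\sum_ig_A(i)^2\,w_i^0(1-w_i^0).$$

Class sums are constant, so $\langle g_A,w^1-w^0\rangle=w^1(A)-w^0(A)$. This differs from $s_A-t_A$ by at most $\lceil1/\varepsilon\rceil+1$. Only $2p$ cells can contribute to $\chi$, and each has $t_A\ge\varepsilon^{-4}$. Minkowski's inequality and (11) yield
$$\sqrt{\mathbb E\chi(S)}\le\Big((1+\varepsilon)\sum_ih_iw_i^0(1-w_i^0)\Big)^{1/2}+O(\varepsilon\sqrt p).$$
Squaring and using (12),
$$\mathbb E\chi(S)\le p-\sum_ih_iw_i^2+O(\varepsilon p). \tag{13}$$

**Regularity.** For real $\theta$, the function $w\mapsto\prod_{i\in A}(1+(e^\theta-1)w_i)$ is concave along every direction used by the procedure. Its value is therefore a bounded supermartingale, and
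$$\mathbb Ee^{\theta s_A}\le\exp\big((e^\theta-1)\,w^0(A)\big).$$
The usual Chernoff argument gives $\Pr[|s_A-t_A|>\varepsilon t_A]\le2e^{-\Omega(\varepsilon^{-2})}$. By a union bound, $S$ is regular with probability at least $1-(nd)^{-3}$.

**Repetition.** Since $\mathbb E\chi(S)=O(p)$, Markov's inequality gives $\chi(S)\le\mathbb E\chi(S)+\varepsilon p$ with probability $\Omega(\varepsilon)$. A run exceeds $n^4d$ steps with probability at most $1/(nd)$.

Hence, with probability $\Omega(\varepsilon)$, a run ends within $n^4d$ steps at a regular set that meets this bound on $\chi$. Make $nd$ independent runs with that time limit, and return the regular outcome of smallest $\chi$. The lemma follows from (2) and (13). ∎

### D.2 Proof of Theorem 3

We use the following case of the theorem of Nemirovski, Roos, and Terlaky (1999). *Given a rational subspace $W\subseteq\mathbb R^n$ and rational weights $h_i\ge0$, a randomized polynomial-time algorithm finds, with probability at least $0.999$, a point $z\in W\cap[-1,1]^n$ at which $\sum_ih_iz_i^2$ is at least $c_0/\log n$ times its maximum over that set.* Here $c_0>0$ is an absolute constant.

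On a matched instance, $\rho\mathbf 1\in\mathcal P$, so (11) gives $\sum_ih_i=p/\rho$. The vector $h$ is a linear combination of cell indicators and is therefore orthogonal to $W$. Thus
$$\sum_ih_i(\rho+z_i)^2=\rho p+\sum_ih_iz_i^2\qquad\text{for all }z\in W. \tag{14}$$

Let $S^*$ be lossless, and put $z^*=\mathbf 1_{S^*}-\rho\mathbf 1\in W\cap[-1,1]^n$. At $z^*$, the left side of (14) equals $\sum_{i\in S^*}h_i$, which is $p$ by (11). Hence $\sum_ih_i(z_i^*)^2=(1-\rho)p$.

Step 2 of the algorithm therefore finds $z$ with $\sum_ih_iz_i^2\ge c_0(1-\rho)p/\log n$. The vector $w$ in Step 3 belongs to $\mathcal P$. Lemma 4 and (14) give
$$2k\Delta(S)\le(1-\rho)p\Big(1-\frac{c_0\min(\rho,1-\rho)^2}{\log n}\Big)+O\Big(\frac p{\log^2n}\Big).$$
For large $n$, this proves the theorem with $c=\frac12c_0\min(\rho,1-\rho)^2$. ∎

## Appendix E: Proofs of the Extensions

### E.1 Arbitrary Validation Sets (Theorem 4)

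For part 1, the indicator of a lossless subset lies in $\mathcal P$. Find any point of $\mathcal P$ by linear programming and apply Lemma 4.

For part 2, write $\rho=r/q$ and choose an integer $q'\ge2/\delta$. Apply Theorem 2 with fraction $1/q'$, obtaining $n'$ vectors.

- The training set has these vectors as class 1, and $(q-1)n'$ copies of one fixed vector as class 2. Thus $n=qn'$ and $k=rn'$.
- The validation set has each class 1 example once, and $(rq'-1)n'$ copies of the class 2 example.

The quotas are the integers $k_1=n'/q'$ and $k_2=(r-1/q')n'\le(q-1)n'$. The instance is well populated. Class 2 contributes nothing to $p$ or to $k\Delta(S)$, so $p=d$.

In the YES case, a lossless subset exists. In the NO case, applying (9) and (10) to class 1 gives
$$k\Delta(S)\ge\frac p2\Big(1-\frac1{q'}\Big)\big(1-o(1)\big)>(1-\delta)\frac p2. \qquad∎$$

### E.2 Other Models (Corollary 1)

**Gaussian naive Bayes.** Use the vectors of Theorem 2 as $\mathcal U=\mathcal V$. Each feature has validation mean $0$ and variance $1$. Its fitted mean on $S$ is $\mu_j$, and its fitted variance is $1-\mu_j^2$. The log-likelihood lost on feature $j$ is
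$$\frac12\log(1-\mu_j^2)+\frac{\mu_j^2}{1-\mu_j^2}=\sum_{r\ge1}\Big(1-\frac1{2r}\Big)\mu_j^{2r}\ \ge\ \frac{\mu_j^2}2,$$
with value $+\infty$ if $|\mu_j|=1$. The minimum cost is zero in the YES case, and (10) bounds it below in the NO case.

On a regular subset, $|\mu_j|\le\varepsilon$ for all $j$, so the cost is $(1+O(\varepsilon^2))\Delta(S)$. By Lemma 1, its conditional mean is $(1\pm O(\log^{-2}n))\Delta_0$. This proves case 1.

**The online step.** Take training examples $(x^i,1)$, validation examples $(\mathbf e_j,0)$ for the $d$ standard basis vectors, and current parameter $\theta=0$. For the loss $(y-\theta^\top x)^2$, one gradient step on $S$ gives $\theta=2\eta\sum_{i\in S}x^i$. The total validation loss is then $4\eta^2\|\sum_{i\in S}x^i\|_2^2$.

Its mean over random $k$-subsets is $4\eta^2nd\,\rho(1-\rho)\frac n{n-1}$. Theorem 2 proves case 2. ∎

### E.3 Quadratic Programming (Corollary 2)

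Apply Theorem 2 with $\rho=1/2$, and set $Q_{ij}=-\langle x^i,x^j\rangle-d/n$ for $i\ne j$. For $\sigma\in\{\pm1\}^n$, let $S=\{i:\sigma_i=1\}$ and $\alpha=|S|/n$. Since $\sum_ix^i=0$,
$$\sum_{i\ne j}Q_{ij}\sigma_i\sigma_j=nd+d-4\Big\|\sum_{i\in S}x^i\Big\|_2^2-nd\,(2\alpha-1)^2.$$
In the YES case, the maximum is $nd+d$. In the NO case, the identity $4\alpha(1-\alpha)+(2\alpha-1)^2=1$ bounds it by $d+4Cnd/\log n$. The ratio of these two values is $\Omega(\log n)$. ∎
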